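# Schwarz lanterns for functional currents: what the meshes of a functional shape converge to

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the limits of the functional currents obtained by meshing a closed surface and interpolating a real signal from its exact values at the vertices. Ordinary currents converge along every sequence of embedded inscribed meshes of vanishing size, even when the area blows up as in Schwarz's lantern. We ask which signals preserve this property.

For Gaussian kernels and a smooth signal on a surface with finitely many flat points, there are only two possibilities. If the signal is an affine function of position, every sequence converges to the right limit. Otherwise, *every* element of the Hilbert space of functional currents is the limit of some sequence. We also determine how many triangles a failure requires. For meshes of size $h$ with $N$ faces, convergence holds if $Nh^4\to0$, and $Nh^6\to0$ suffices for meshes that project bijectively onto the surface. No condition on angles is needed. On the sphere, both exponents are optimal for every smooth non-affine signal. We obtain the optimal exponents for Hölder signals as well.

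## 1. Introduction

Currents provide a way of comparing surfaces without parametrizing them [11]. Charon and Trouvé [3] extended this approach to *functional shapes*, that is, submanifolds carrying a signal. They defined functional currents, or *fcurrents*, equipped them with kernel norms, and proved that these norms behave well under perturbations of the signal and under small deformations. In computations, a functional shape is replaced by a mesh with an interpolated signal, so the behaviour of fcurrents under mesh refinement matters too.

The classical obstacle is Schwarz's lantern, a polyhedron with $N$ faces of size $h$ inscribed in a cylinder, whose area diverges when $Nh^3\to\infty$. Convergence of the area is restored by conditions on angles, circumradii [6] or normals [5, 9]. For functional shapes represented as varifolds, Charlier, Nardi and Trouvé [2] assume that the mesh projects bijectively onto the surface and that its normals are accurate to order $h$. Ordinary currents need none of these assumptions, because the faces of a lantern cancel by the divergence theorem. To our knowledge, it has not been asked whether this cancellation survives the addition of a signal.

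The aim of this paper is to answer that question. Four points on a plane section of the surface span no volume in $\mathbb R^3$, but once lifted by the signal they generally span a solid tetrahedron in $\mathbb R^4$. A mesh can run over the boundary of this tetrahedron any number of times while remaining embedded in $\mathbb R^3$. Its ordinary current does not record this, whereas its fcurrent does. The mechanism is analogous to the area accumulated by small loops in rough path theory [7].

Section 2 fixes the setting and section 3 constructs these lanterns. Section 4 contains the two main results. Theorem 1 shows that lanterns produce arbitrary limits. For instance, the unit sphere with the signal $x_1x_2$ has embedded meshes, with exact vertices and exact signal values, whose fcurrents converge in Gaussian norm to that of any functional surface chosen in advance. Theorem 2 bounds the error in terms of $h$ and $N$ alone, and gives convergence far beyond the regime of bounded area. Section 5 proves, through two examples on the sphere, that its exponents cannot be improved.

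## 2. Meshes in the representation of functional shapes

### 2.1. A short reminder on functional currents

We identify 2-vectors and 2-forms of $\mathbb R^3$ with vectors. Following [3], an oriented surface $X$ with unit normal $n$ and a signal $f:X\to\mathbb R$ define the fcurrent
$$C_{(X,f)}(\omega)=\int_X\langle\omega(x,f(x)),n(x)\rangle\,dx,\qquad \omega\in C_0(\mathbb R^3\times\mathbb R,\mathbb R^3).$$
The Dirac fcurrent at $z=(x,m)$ is $\delta_z^\xi(\omega)=\langle\omega(z),\xi\rangle$.

Let $W$ be the reproducing kernel Hilbert space of
$$\exp\big(-|x-x'|^2/\lambda_g^2-|m-m'|^2/\lambda_f^2\big)\,\mathrm{Id},$$
for fixed scales $\lambda_g,\lambda_f>0$. Fcurrents are measured in the norm $\|\cdot\|$ of the dual $W'$. We use three standard facts.

- **(W1)** $W$ embeds continuously in $C_0^3$, and $z\mapsto\delta_z^\xi$ is smooth with values in $W'$.
- **(W2)** The elements of $W$ are real analytic.
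- **(W3)** Any finite Taylor expansion at a point is that of an element of $W$.

Throughout, $X\subset\mathbb R^3$ is a smooth compact connected surface without boundary, oriented outward, and $C=C_{(X,f)}$. We write $\pi$ for the nearest-point projection onto $X$ and $|\cdot|$ for areas. A point is *flat* if the second fundamental form $\mathrm{II}$ vanishes there. A signal is *affine* if it is the restriction of an affine function on $\mathbb R^3$.

For $\alpha=k+\beta$ with $k\ge0$ an integer and $0<\beta\le1$, the class $C^\alpha$ consists of the functions whose derivatives of order $k$ are $\beta$-Hölder. The positive constants $K,c$, and those implicit in $O(\cdot)$, never depend on the mesh.

### 2.2. Inscribed meshes and the role of the area

Fix $h_0>0$ sufficiently small in terms of $X$.

**Definition 1.** A *mesh* of $X$ is an embedded, closed, connected, oriented polyhedral surface $Y$ with triangular faces of diameter at most $h_0$, whose vertices lie on $X$ and for which $\pi:Y\to X$ has degree one. Its *size* $h$ is the largest diameter of a face, and $N$ is its number of faces. The mesh is *unfolded* if $\pi:Y\to X$ is a homeomorphism.

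It is classical that $X$ has unfolded meshes of size tending to zero whose normals converge uniformly to $n$ (see [12, Chapter IV] or [1]). We call such a sequence *regular*. Its areas are bounded.

For three points $z_i=(x_i,m_i)$, put $\xi=\frac12(x_2-x_1)\times(x_3-x_1)$. Let $[z_1,z_2,z_3]$ be the mean of $\delta^\xi_{\sum\lambda_iz_i}$ over uniformly distributed barycentric coordinates $(\lambda_i)$, and let
$$[z_1,z_2,z_3]^D=\delta^\xi_{(z_1+z_2+z_3)/3}.$$
Both brackets are smooth alternating functions with values in $W'$.

Lift each vertex $x$ of $Y$ to $(x,f(x))$ and sum either bracket over the oriented faces. This gives two fcurrents, $C_Y$ and $D_Y$. The first is the exact fcurrent of $(Y,f_Y)$, where $f_Y$ is the piecewise affine interpolant of $f$. The second is the Dirac discretization used in [3].

**Proposition 1.** *Let $Y$ be a mesh of size $h$.*

(i) *The fluxes through $Y$ and $X$ of a Lipschitz vector field $\theta$, defined on a tubular neighbourhood containing $Y$, differ by at most $Kh^2\,\mathrm{Lip}(\theta)$.*

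(ii) *If $f$ is affine, then $\|C_Y-C\|\le Kh^2$.*

(iii) *If $f\in C^\alpha$ with $0<\alpha\le2$, then $\|C_Y-C\|+\|D_Y-C\|\le Kh^\alpha(1+|Y|)$.*

*Proof.* The signed distance to $X$ is smooth and vanishes at the vertices, so $Y$ lies in a tube of radius $Kh^2$ about $X$. By the degree condition, the domains enclosed by $X$ and $Y$ agree outside this tube. The divergence theorem gives (i).

Let $\|\omega\|_W\le1$. If $f$ has an affine extension $\tilde f$, then $f_Y=\tilde f$ on $Y$. Applying (i) to $\theta(x)=\omega(x,\tilde f(x))$ gives (ii).

For (iii), take $\tilde f=f\circ\pi$, mollified at scale $h$ if $\alpha<1$. Then $|f_Y-\tilde f|$ on $Y$, $|f-\tilde f|$ on $X$ and $h^2\,\mathrm{Lip}(\theta)$ are all at most $Kh^\alpha$. Together with (i), this bounds $C_Y-C$. The centroid rule is exact on affine functions and the lifted faces have diameter $O(h^{\min(\alpha,1)})$. Hence $\|C_Y-D_Y\|\le Kh^{2\min(\alpha,1)}|Y|\le Kh^\alpha|Y|$. ∎

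Part (i) says that **ordinary currents converge on all meshes**. Part (iii), which rests on the same estimate as [3, Proposition 3], covers fcurrents as long as the area stays bounded.

## 3. Definition and first properties of lanterns

### 3.1. Elementary lanterns and twisted sections

**Definition 2.** Let $x_0,\dots,x_3$ be coplanar points of $X$ and $z_i=(x_i,f(x_i))$. The *lantern* on these points is
$$L=[z_1,z_2,z_3]-[z_0,z_2,z_3]+[z_0,z_1,z_3]-[z_0,z_1,z_2].$$
The same sum of Dirac brackets is denoted by $L^D$.

Let $\Pi$ be a plane containing the $x_i$, with unit normal $\nu$, and let $\Sigma\subset\Pi\times\mathbb R$ be the tetrahedron with vertices $z_i$. Stokes' theorem in $\Pi\times\mathbb R$ gives
$$L(\omega)=\pm\int_\Sigma\partial_m\langle\omega,\nu\rangle,\tag{1}$$
where the sign depends only on the orientation of $\Sigma$.

Now let $f$ be smooth and let $\Pi$ cross $X$ transversally at $p$. Take a regular parametrization $\gamma$ of $X\cap\Pi$ near $p$, and put $\Gamma=(\gamma,f\circ\gamma)$. We call $(p,\Pi)$ *twisted* if $\Gamma',\Gamma'',\Gamma'''$ are linearly independent at $p$. This is an open condition. It is unaffected by reparametrization, by affine changes of coordinates in $\mathbb R^3$, and by adding an affine function to $f$.

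**Proposition 2.** *If $f$ is smooth and there is no twisted pair, then $f$ is affine near every non-flat point of $X$.*

*Proof.* Near such a point, write $X$ as the graph of a function $u$ over a disc on which $D^2u\neq0$. Let $g$ be the signal in this chart. Take any point of the disc as origin and subtract from $u$ and $g$ their affine parts there. Their second and third derivatives are unchanged.

Let $(v,w)$ be a basis of $\mathbb R^2$ and $\kappa\in\mathbb R$. The section of $X$ by the plane $\{(tv+\kappa sw,s):t,s\in\mathbb R\}$ lies above a curve
$$t\mapsto tv+\tfrac12\kappa u_{vv}t^2w+O(t^3).$$
In the coordinates $(t,s,m)$, the determinant of $\Gamma',\Gamma'',\Gamma'''$ at $t=0$ is
$$(u_{vv}g_{vvv}-g_{vv}u_{vvv})+3\kappa u_{vv}(u_{vv}g_{vw}-g_{vv}u_{vw}).$$
It vanishes for all $\kappa,v,w$. The coefficient of $\kappa$ shows that $v\mapsto g_{vv}/u_{vv}$ is locally constant where it is defined, so $D^2g=\lambda D^2u$ for some scalar $\lambda$. The other term then gives $D^3g=\lambda D^3u$.

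These identities hold throughout the disc, and $\lambda$ is smooth because $D^2u\ne0$. Differentiating the first and subtracting the second yields $d\lambda\otimes D^2u=0$. Hence $\lambda$ is constant and $g-\lambda u$ is affine. ∎

### 3.2. Insertion of lanterns in a mesh

To keep meshes embedded, we modify them along the rays issued from a point.

**Definition 3.** A face $T$ of a mesh is *visible* from a point $O$ outside its plane if there is a continuous map $\sigma:T\to X$ such that:

- $\sigma$ fixes the vertices and sends each $y$ into the open ray from $O$ through $y$;
- $\sigma(T)$ has diameter at most $h_0$;
- no other face meets the convex hull of $\sigma(T)$ in the interior of the cone over $T$ with apex $O$.

Triangulate $T$ without adding vertices on its boundary. Replace each triangle $y_1y_2y_3$ by the flat triangle $\sigma(y_1)\sigma(y_2)\sigma(y_3)$. The resulting disc has boundary $\partial T$, lies in the convex hull of $\sigma(T)$, and projects homeomorphically onto $T$ from $O$. Substituting it for $T$ therefore preserves embeddedness and the degree, and gives a new mesh.

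**Proposition 3.** *Let $f$ be continuous, let the face $T$ of $Y$ be visible from $O$, and put $\ell=\operatorname{diam}\sigma(T)$. Let $[A,B]$ be a segment in the interior of $T$. Choose lanterns $L_1,\dots,L_J$ on the plane arc $\sigma((A,B))$, repetitions being allowed, and signs $\varepsilon_j=\pm1$. Then $T$ can be replaced by at most $5+20J$ faces, of diameter at most $\ell$, so that the new mesh $Y'$ satisfies*
$$\Big\|C_{Y'}-C_Y-\sum_j\varepsilon_jL_j\Big\|+\Big\|D_{Y'}-D_Y-\sum_j\varepsilon_jL_j^D\Big\|\le K\ell^2,$$
*with $K$ independent of $J$.*

*Proof.* First divide $T$ into five triangles so that $[A,B]$ is an edge. This changes both fcurrents by $O(\ell^2)$. It now suffices to add one signed lantern, with arbitrarily small error and 20 additional triangles, while keeping $[A,B]$ as an edge.

Choose affine coordinates in the plane of $T$ with $A=(0,0)$ and $B=(1,0)$. Let $ABP$ be the adjacent triangle in the upper half-plane. Up to the sign, the lantern corresponds to abscissae $0<t_0<t_1<t_2<t_3<1$. In the unit square, consider the two strictly convex hexagons with vertices
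$$\big(t,\ t(1-t)\big)\quad\text{and}\quad\big(t,\ 1-t(1-t)\big),\qquad t\in\{0,t_0,t_1,t_2,t_3,1\}.$$
Triangulate each using the triangles with abscissae $(0,t_0,t_3)$ and $(0,t_3,1)$ and a diagonal of the remaining quadrilateral. Use $t_0t_2$ in one hexagon and $t_1t_3$ in the other. Between the hexagons lie five trapezoids. Divide each into two triangles, both of which have a vertical side. The square now has 18 triangles.

Move its two upper corners horizontally inward by a small $\delta>0$, then multiply all ordinates by $\eta>0$. If $\eta$ is small enough in terms of $\delta$, these corners $A',B'$ lie inside $ABP$. Adding $AA'P$, $A'B'P$ and $B'BP$ gives a triangulation of $ABP$ with 21 triangles and no new boundary vertex.

Let $\delta$ and $\eta$ tend to zero in this way, and consider the brackets of the corresponding lifted faces.

- The ten middle triangles, $AA'P$ and $B'BP$ each have two merging vertices, so their brackets tend to zero.
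- The bracket of $A'B'P$ tends to that of $ABP$.
- Increasing abscissae run clockwise in the lower hexagon and anticlockwise in the upper one. The triangles common to both therefore cancel, and the four others sum in the limit to $\pm L$.

Exchanging the two diagonals reverses the sign. Only continuity and alternation were used, so the same triangulation works for the Dirac brackets. ∎

## 4. Limits of meshes in the Hilbert space of fcurrents

### 4.1. The fcurrents generated by lanterns

Proposition 3 supplies integer combinations of lanterns on a short arc. We now show that they approximate Dirac fcurrents located anywhere in the plane of the arc, with any weight and any signal value.

**Proposition 4.** *Let $(p,\Pi)$ be twisted and let $\nu$ be a unit normal of $\Pi$. Fix an arbitrarily short open arc of $X\cap\Pi$ containing $p$. The closed additive subgroup $G\subset W'$ generated by the lanterns on this arc contains $r\delta_z^\nu$ for all $r\in\mathbb R$ and $z\in\Pi\times\mathbb R$.*

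*Proof.* Parametrize the arc by an interval $I$, with $0$ corresponding to $p$, and write $L(t)$, $t\in I^4$, for its lanterns. The set $V=\{S:\mathbb RS\subset G\}$ is a closed linear subspace. It contains the partial derivatives of $L$, since
$$r\,\partial_iL(t)=\lim_{\epsilon\to0}\lfloor r/\epsilon\rfloor\big(L(t+\epsilon e_i)-L(t)\big)\in G.$$
As $L(0)=0$, integration gives $L(t)\in V$. Thus $G=V$ is a linear subspace. It remains to prove that any $\omega\in W$ annihilated by all the $L(t)$ satisfies $\langle\omega,\nu\rangle=0$ on $\Pi\times\mathbb R$.

By (1), the function $\psi=\partial_m\langle\omega,\nu\rangle$ has zero integral over every tetrahedron with vertices on the lifted arc $\Gamma$. Choose affine coordinates $(y_1,y_2,y_3)$ on $\Pi\times\mathbb R$ in which
$$\Gamma(t)=(t,t^2,t^3)+O(t^4).$$
Suppose that $\psi$ does not vanish identically on $\Pi\times\mathbb R$. By (W2), there are an integer $k\ge0$ and a nonzero polynomial $R$, homogeneous of degree $k$ for the weights $1,2,3$, such that
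$$\epsilon^{-k}\psi(\epsilon y_1,\epsilon^2y_2,\epsilon^3y_3)\longrightarrow R(y)$$
locally uniformly. Rescale the tetrahedra with vertices $\Gamma(\epsilon t_i)$ in the same way. In the limit, $R$ has zero integral over every tetrahedron with vertices $(t_i,t_i^2,t_i^3)$. Proposition 6 of appendix A gives $R=0$, a contradiction.

Hence $\langle\omega,\nu\rangle$ is independent of $m$ on $\Pi\times\mathbb R$. It vanishes at infinity, so it is zero. ∎

**Theorem 1.** *Let $f$ be smooth. Assume that $X$ has a non-flat point in no neighbourhood of which $f$ is affine. Then for every $S\in W'$ there are meshes $Y_k$ of $X$, with sizes tending to zero, such that $C_{Y_k}\to S$ in $W'$.*

*Proof.* **Step 1: reduction to finitely many sections.** Proposition 2 gives a twisted pair $(p_0,\Pi_0)$, with normal $\nu_0$. For every $(x,\nu)\in\mathbb R^3\times\mathbb S^2$ close to $(p_0,\nu_0)$, the plane $x+\nu^\perp$ belongs to a twisted pair, by transversality and openness.

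A form annihilated by all the corresponding $\delta^\nu_{(x,m)}$, $m\in\mathbb R$, vanishes on an open set, hence everywhere by (W2). These Diracs therefore span a dense subspace of $W'$. Given $\epsilon>0$, we can thus write
$$\Big\|S-C-\sum_{j=1}^Jr_j\delta^{\nu_j}_{z_j}\Big\|<\epsilon,\tag{2}$$
where $(p_j,\Pi_j)$ is twisted, $\nu_j$ is normal to $\Pi_j$ and $z_j\in\Pi_j\times\mathbb R$. Sliding the $p_j$ along their sections, we make them distinct.

**Step 2: choice of visible faces.** Pick $O_j\in\Pi_j$ with $\langle p_j-O_j,n(p_j)\rangle>0$. Choose disjoint small open balls $U_j$ centred at $p_j$ in which the rays from $O_j$ cross $X$ outward and uniformly transversally. Let $Y$ be a mesh of small size $h$ from a regular sequence.

Lifting to $Y$ a path of length $h$ in $X$ that crosses $\Pi_j$ transversally at its midpoint $p_j$, we obtain a path in $Y$ with ends on opposite sides of $\Pi_j$. After an arbitrarily small common translation of $\Pi_j$, $O_j$ and $z_j$, which preserves (2), we may assume that $\Pi_j$ contains no vertex. It then crosses the interior of a face $T_j$ at distance $O(h)$ from $p_j$.

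For small $h$, projection along the rays from $O_j$ defines $\sigma_j:T_j\to X\cap U_j$, with image of diameter $O(h)$. Since the normals converge, these rays cross every face outward within $U_j$. As $Y$ bounds a domain, a ray avoiding the edges meets $Y\cap U_j$ at most once. If another face met the open cone over $T_j$ within $U_j$, an open set of rays would meet both faces there. Hence $T_j$ is visible from $O_j$.

**Step 3: insertion.** Take a segment of $\Pi_j$ in the interior of $T_j$. Its image under $\sigma_j$ is an arc of $X\cap\Pi_j$, which is twisted when $h$ is small. By Proposition 4, some finite signed sum of lanterns on this arc is within $\epsilon/J$ of $r_j\delta^{\nu_j}_{z_j}$.

Insert these sums by Proposition 3. The modifications take place in disjoint balls and produce a mesh $Y'$ of size $O(h)$ with
$$\|C_{Y'}-S\|\le2\epsilon+\|C_Y-C\|+O(h^2).$$
The constants depend on the choices made before $Y$, but not on $h$. By Proposition 1, $C_Y\to C$. For $h$ small enough, $Y'$ has size less than $\epsilon$ and $\|C_{Y'}-S\|<3\epsilon$. ∎

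**Corollary 1.** *Let $f$ be smooth. Assume that $X$ has finitely many flat points, or that $X$ and $f$ are real analytic. The set of limits of $C_Y$ along meshes of size tending to zero is $\{C\}$ if $f$ is affine, and all of $W'$ otherwise.*

*Proof.* By Proposition 1 and Theorem 1, it suffices to check that a signal which is affine near every non-flat point is globally affine. Near such a point the affine function is unique, because $X$ is not locally planar. In the first case the non-flat points form a connected dense set, so all these functions coincide and agree with $f$ on $X$. In the second case a non-flat point exists by compactness, and analytic continuation applies. ∎

Along all these sequences, the meshes converge to $X$ both in Hausdorff distance and as ordinary currents. The failure comes from the interpolation of the signal.

### 4.2. Control of the error by the number of faces

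On an unfolded mesh, a degenerate face may have area of order $h^3$ and interpolation error of order $h^2$. Estimating face by face thus leads to a term $Nh^5$. The next proposition shows that this term is a sum over edges which cancels, an argument in the spirit of the sewing methods of [10].

For an oriented face $T=P_1P_2P_3$, write $v_1=P_2-P_1$, $v_2=P_3-P_2$, $v_3=P_1-P_3$ and $\xi_T=\frac12v_1\times v_2$.

**Proposition 5.** *Every unfolded mesh satisfies $|Y|\le K(1+Nh^3)$. Moreover, let $(\Phi_p)_{p\in X}$ be a field of trilinear forms on $\mathbb R^3$ with $C^\beta$ norm at most one, where $0<\beta\le1$. Then*
$$\Big|\sum_T\sum_{i=1}^3\Phi_{P_1}(v_i,v_i,\xi_T)\Big|\le K\big(h^2+Nh^{5+\beta}\big).$$

*Proof.* Project $T$ orthogonally onto the tangent plane at $P_1$, and let $a_T$ be the area of the image. The vertices are within $O(h^2)$ of this plane, so $|T|\le a_T+Kh^3$.

Let $n_T$ be the normal of $T$. The Jacobian of $\pi|_T$ at $x$ is at least $\frac12|\langle n_T,n(\pi x)\rangle|$, and $n(\pi x)=n(P_1)+O(h)$. Hence $a_T\le2|\pi(T)|+Kh|T|$, and so $a_T\le K(|\pi(T)|+h^4)$. Since the mesh is unfolded,
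$$\sum_Ta_T\le K(1+Nh^4).\tag{3}$$
The bound on $|Y|$ follows.

Let $b$ be the length of the longest side of the projected triangle, $\tau$ a unit vector along it, and $w=2a_T/b$ the corresponding height. Put $s_i=\langle v_i,\tau\rangle$, so that $s_1+s_2+s_3=0$ and
$$v_i=s_i\tau+O(w+b^2).$$
Write $n=n(P_1)$ and $\kappa=\mathrm{II}_{P_1}(\tau,\tau)$. The heights of $P_2$ and $P_3$ above the tangent plane are $\frac12\kappa s_1^2$ and $\frac12\kappa s_3^2$, up to $O(bw+b^3)$. Consequently
$$\xi_T=-\tfrac14\kappa\,s_1s_2s_3\;\tau\times n+O(a_T+b^4).$$

Extend $\mathrm{II}_p$ to $\mathbb R^3$ by tangential projection, and define the quintic form
$$\Theta_p(v)=\mathrm{II}_p(v,v)\,\Phi_p\big(v,v,v\times n(p)\big).$$
Three numbers with zero sum satisfy $\sum s_i^5=\frac52s_1s_2s_3\sum s_i^2$. The preceding expansions therefore give
$$\sum_i\Phi_{P_1}(v_i,v_i,\xi_T)=-\frac1{10}\sum_i\Theta_{P_1}(v_i)+O(h^2a_T+h^6).$$
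In each term $\Theta_{P_1}(v_i)$, replace $P_1$ by the image under $\pi$ of the midpoint of the edge. This costs $O(h^{5+\beta})$. Every edge occurs in two faces with opposite directions and $\Theta$ is odd, so the new terms cancel in the sum over $T$. We conclude with (3). ∎

**Theorem 2.** *Let $f\in C^\alpha(X)$, $\alpha>0$. Every mesh of size $h$ with $N$ faces satisfies*
$$\|C_Y-C\|+\|D_Y-C\|\le K\big(h^{\min(\alpha,2)}+Nh^q\big),$$
*where*
$$q=\begin{cases}2+\min(\alpha,2)&\text{for arbitrary meshes,}\\ 3+\min(\alpha,3)&\text{for unfolded meshes.}\end{cases}$$

*Proof.* For arbitrary meshes, use Proposition 1 and $|Y|\le Nh^2$. For unfolded meshes and $\alpha\le2$, use Proposition 1 and the area bound of Proposition 5. It remains to treat unfolded meshes with $2<\alpha\le3$.

Let $\|\omega\|_W\le1$ and $\tilde f=f\circ\pi$. The flux of $\omega(x,\tilde f(x))$ through $Y$ is $C(\omega)+O(h^2)$. On a face, with $z_1=(P_1,f(P_1))$, we have
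$$\omega(x,f_Y)-\omega(x,\tilde f)=(f_Y-\tilde f)\,\partial_m\omega(z_1)+O(h^3).$$
By Taylor's formula, the mean of $f_Y-\tilde f$ on the face is $\frac1{24}\sum_iD^2\tilde f_{P_1}(v_i,v_i)+O(h^\alpha)$. Thus
$$(C_Y-C)(\omega)=\frac1{24}\sum_{T,i}D^2\tilde f_{P_1}(v_i,v_i)\,\langle\partial_m\omega(z_1),\xi_T\rangle+O(h^2+h^\alpha|Y|).$$
Similarly, the lifted edges are $\hat v_i+O(h^2)$, where $\hat v=(v,d\tilde f_{P_1}(v))$. The error of the centroid rule is therefore
$$(C_Y-D_Y)(\omega)=\frac1{72}\sum_{T,i}\langle D^2\omega_{z_1}(\hat v_i,\hat v_i),\xi_T\rangle+O(h^3|Y|).$$
Both sums have the form treated in Proposition 5, with fields bounded in $C^{\alpha-2}$ by (W1). They are $O(h^2+Nh^{3+\alpha})$, and so are the remainders, since $|Y|\le K(1+Nh^3)$. ∎

For a smooth signal, **unfolded meshes converge whenever $N=o(h^{-6})$, and they are second-order accurate whenever $N=O(h^{-4})$**, whatever the shapes of their faces.

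## 5. Optimality of the exponents: two examples on the sphere

Let $X=\mathbb S^2$. We say that convergence *fails at exponent $q$* in a class of meshes if the class contains a sequence with $h\to0$ and $Nh^q$ bounded, along which $\|C_Y-C\|$ and $\|D_Y-C\|$ both stay bounded away from zero.

**Theorem 3.** (i) *For unfolded meshes, convergence fails at exponent $6$ for every smooth non-affine signal. It fails at exponent $3+\alpha$ for the $C^\alpha$ signal $\max(x_1,0)^\alpha$, $0<\alpha\le3$.*

(ii) *For arbitrary meshes, convergence fails at exponent $4$ for every smooth non-affine signal. It fails at exponent $2+\alpha$ for the $C^\alpha$ signal $|x_1|^\alpha$, $0<\alpha\le2$.*

The two proofs share their starting mesh and their last step. Let $Y_r$ be the triangulated boundary of the convex hull of a maximal $r$-separated subset of the sphere. It has $O(r^{-2})$ faces and area at most $4\pi$. Its edges have length at least $r$, and by maximality its faces have circumradius at most $r$. Each face thus contains a disc of radius $cr$, and its plane is at distance at least $1-r^2$ from the origin. Fix a face $T$ and the centre $y_0$ of such a disc. We are free to rotate $Y_r$.

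By convexity, $T$ is visible from any interior point $O$ of the polyhedron for which $\operatorname{diam}\sigma(T)\le h_0$. Put $j=3$ in case (i) and $j=2$ in case (ii), and put $\alpha=j$ for smooth signals. Let $p=(0,0,1)$. We shall find a point $O$ with $\operatorname{diam}\sigma(T)=O(r)$ and a lantern to which Proposition 3 applies, such that:

- its four points are within $O(r)$ of $p$, and any three span an area $O(r^j)$;
- the normal $\nu$ of their plane tends to a fixed unit vector $e$;
- its tetrahedron satisfies $\operatorname{vol}\Sigma\ge cr^{j+\alpha}$.

These properties suffice. By (W3), choose $\omega\in W$ with
$$\omega(x,m)=m\,e+O\big(|(x,m)-(p,f(p))|^4\big).$$
Both brackets agree on the affine field $m\,e$, so (1) shows that $L(\omega)$ and $L^D(\omega)$ are both equal to
$$\pm\langle e,\nu\rangle\operatorname{vol}\Sigma+O\big(r^{j+4\min(\alpha,1)}\big).$$
The remainder is $o(r^{j+\alpha})$. Insert this lantern $\lceil r^{-j-\alpha}\rceil$ times. The new mesh has $h=O(r)$ and $N=O(r^{-j-\alpha})$. Since $C_{Y_r}$ and $D_{Y_r}$ tend to $C$ by Proposition 1, both errors, evaluated on $\omega$, stay bounded away from zero.

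### 5.1. Lanterns on great circles

*Proof of (i).* Take $O=0$. Projection from $O$ onto the sphere is $\pi$, so the meshes given by Proposition 3 are unfolded. Rotate $Y_r$ so that $y_0$ lies on the positive $x_3$-axis. For $\epsilon=cr$ with $c$ small, we may use the four points near $p$ on the circle $\{x_2=0\}$ with
$$x_1=-2\epsilon,\ -\epsilon,\ 0,\ \epsilon.$$
Any three span an area of order $r^3$. The signal $\max(x_1,0)^\alpha$ vanishes at the first three and equals $\epsilon^\alpha$ at the last, so $\operatorname{vol}\Sigma\ge cr^{3+\alpha}$.

Now let $f$ be smooth, and let $g$ be its restriction to a great circle parametrized by arc length. The circle is twisted exactly where $g'''+g'\ne0$. Suppose that this never happens. Then $f$ is affine on every great circle, so its even part is constant. The homogeneous extension of degree one of its odd part is linear on every plane through the origin, hence linear. Thus $f$ is affine.

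For a non-affine $f$, we can therefore choose coordinates so that $(p,\{x_2=0\})$ is twisted. Taylor's formula and the Vandermonde determinant give $\operatorname{vol}\Sigma\ge cr^6$. ∎

### 5.2. Lanterns on small circles

*Proof of (ii).* Take $O=(1-r^2)y_0$. Its depth below the plane of $T$ is between $r^2/2$ and $r^2$, while the sphere rises at most $r^2$ above this plane. Hence $\sigma(y)=O+\mu(y)(y-O)$ with $1\le\mu\le3$, and $\operatorname{diam}\sigma(T)=O(r)$.

In the disc about $y_0$, choose a segment of length comparable to $r$, on a line at distance comparable to $r$ from $y_0$. The four points dividing it into equal parts are seen from $O$ under mutual angles bounded below. Their images $P_0,\dots,P_3$ under $\sigma$ are therefore at mutual distances comparable to $r$.

The plane $\Pi$ through $O$ and the segment makes an angle $O(r)$ with $T$. Its normal $\nu$ is thus within $O(r)$ of the $P_i$, and the circle $\Pi\cap\mathbb S^2$ has radius $O(r)$. It follows that any three of the $P_i$ span an area of order $r^2$.

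Rotate the configuration so that $P_0=p$ and $P_2\in\{x_1=0\}$. Then $\nu\to p$. The points $P_1$ and $P_3$ lie on opposite sides of the chord $P_0P_2$, with $|x_1|\ge cr$. The affine function on $\Pi$ which agrees with $|x_1|^\alpha$ at $P_0,P_2,P_3$ is negative at $P_1$. For this signal we obtain
$$\operatorname{vol}\Sigma\ge\tfrac13\,|P_0P_2P_3|\,|x_1(P_1)|^\alpha\ge cr^{2+\alpha}.\tag{4}$$

Finally, let $f$ be smooth and non-affine. If its spherical Hessian were everywhere of the form $\lambda\,\mathrm{Id}$, taking the trace and the divergence would give $\Delta f=2\lambda$ and $d\Delta f+df=d\lambda$. Then $f+\lambda$ would be constant and $g'''+g'=0$ on every great circle, contrary to section 5.1. So the Hessian has distinct eigenvalues at some point, which we take as $p$.

Since $x_1^2+x_2^2=2(1-x_3)+O(|x-p|^4)$, in suitable horizontal axes
$$f=\text{an affine function}+c_0x_1^2+O(|x-p|^3),\qquad c_0\neq0.$$
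The affine term does not affect $\operatorname{vol}\Sigma$, and the remainder changes it by $O(r^5)$. Inequality (4) with $\alpha=2$ gives $\operatorname{vol}\Sigma\ge cr^4$. ∎

## 6. Conclusion and outlook

Functional currents do not inherit the unconditional mesh convergence of ordinary currents. Under the hypotheses of Corollary 1, only affine signals retain it, and every other smooth signal admits all possible limits. They are nevertheless much more stable than the area: for smooth signals on unfolded meshes, Schwarz's threshold $N\sim h^{-3}$ becomes $N\sim h^{-6}$. Proposition 1(i) also indicates a remedy. If a fixed Lipschitz extension of the signal replaces its interpolant, the exact fcurrents converge on all meshes.

Theorem 1 depends on the analyticity of the Gaussian kernel and gives no upper bound on the number of faces needed to approach a given target. Theorem 2 uses only the embedding of $W$ in $C^3_0$. We have not determined the full set of limits for the Dirac discretization $D_Y$, for vector-valued signals, or for signals that fail to be locally affine only at flat points.

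## Appendix A. Moments of tetrahedra inscribed in the twisted cubic

We use two known identities. Let $M_\beta$ be the mean of $y^\beta$ over a nondegenerate tetrahedron of $\mathbb R^3$ with vertices $Q_0,\dots,Q_3$. By [4, Corollary 3],
$$\sum_{\beta\in\mathbb N^3}\frac{(|\beta|+3)!}{3!\,\beta!}\,M_\beta\,u^\beta=\prod_{i=0}^3\frac1{1-\langle u,Q_i\rangle}.\tag{5}$$
Cauchy's identity [8, Chapter I, (4.3)] states that
$$\prod_{i=0}^3\prod_{j=1}^3\frac1{1-t_i\zeta_j}=\sum_\lambda s_\lambda(t)\,s_\lambda(\zeta),\tag{6}$$
where $\lambda$ runs over the partitions with at most three parts and $s_\lambda$ is the Schur polynomial.

**Proposition 6.** *Let $R(y_1,y_2,y_3)$ be a polynomial, homogeneous of degree $k$ for the weights $1,2,3$. If $R$ has zero integral over every tetrahedron with vertices $Q_i=(t_i,t_i^2,t_i^3)$, then $R=0$.*

*Proof.* Distinct $t_i$ give a nondegenerate tetrahedron, and the $M_\beta$ are polynomials in $t$. It suffices to show that those with $\beta_1+2\beta_2+3\beta_3=k$ are linearly independent.

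Define $u(\zeta)$ by
$$1-u_1x-u_2x^2-u_3x^3=\prod_{j=1}^3(1-\zeta_jx).$$
Up to sign, the $u_j$ are the elementary symmetric polynomials in $\zeta$. The right side of (5) becomes the left side of (6). Comparing the terms of degree $k$ in $\zeta$ gives
$$\sum_{\beta_1+2\beta_2+3\beta_3=k}\frac{(|\beta|+3)!}{3!\,\beta!}\,M_\beta(t)\,u(\zeta)^\beta=\sum_{|\lambda|=k}s_\lambda(t)\,s_\lambda(\zeta).$$
The $u(\zeta)^\beta$ and the $s_\lambda(\zeta)$ are two bases of the homogeneous symmetric polynomials of degree $k$ in three variables. The $M_\beta(t)$ are therefore obtained from the $s_\lambda(t)$ by an invertible matrix. The latter are linearly independent, which proves the claim. ∎

## References

[1] N. Amenta, S. Choi, T. K. Dey and N. Leekha. A simple algorithm for homeomorphic surface reconstruction. *Internat. J. Comput. Geom. Appl.* 12, 2002.

[2] B. Charlier, G. Nardi and A. Trouvé. The matching problem between functional shapes via a BV-penalty term: a Γ-convergence result. arXiv:1503.07685.

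[3] N. Charon and A. Trouvé. Functional currents: a new mathematical tool to model and analyse functional shapes. arXiv:1206.3564.

[4] N. Gravin, D. V. Pasechnik, B. Shapiro and M. Shapiro. On moments of a polytope. arXiv:1210.3193.

[5] K. Hildebrandt, K. Polthier and M. Wardetzky. On the convergence of metric and geometric properties of polyhedral surfaces. *Geom. Dedicata* 123, 2006.

[6] K. Kobayashi and T. Tsuchiya. Approximating surface areas by interpolations on triangulations. arXiv:1610.06054.

[7] T. Lyons. Differential equations driven by rough signals. *Rev. Mat. Iberoamericana* 14, 1998.

[8] I. G. Macdonald. *Symmetric Functions and Hall Polynomials*, second edition. Oxford University Press, 1995.

[9] J.-M. Morvan and B. Thibert. Approximation of the normal vector field and the area of a smooth surface. *Discrete Comput. Geom.* 32, 2004.

[10] E. Stepanov and D. Trevisan. Towards geometric integration of rough differential forms. *J. Geom. Anal.* 31, 2021.

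[11] M. Vaillant and J. Glaunès. Surface matching via currents. In *Information Processing in Medical Imaging*, 2005.

[12] H. Whitney. *Geometric Integration Theory*. Princeton University Press, 1957.
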